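# Coarse Correlated Equilibria for DCOP in Θ(log(1/ε)) Rounds

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how many communication rounds the agents of a distributed constraint optimization problem need to reach an $\epsilon$-approximate coarse correlated equilibrium. The multiplicative weights method uses $O(1/\epsilon^2)$ rounds, and the fastest known no-regret dynamics use $O(1/\epsilon)$. We give a method that uses $O(\log(1/\epsilon))$ rounds, independently of the number of agents, on all instances with bounded degrees, bounded domains, and bounded integer costs. We also prove a matching lower bound. The speedup depends on the common interest of the agents and on correlation. Zero-sum games with the same parameters require $\Omega(1/\epsilon)$ rounds, and approximate Nash equilibria of DCOP with $n$ agents require $\Omega(\log n)$ rounds at constant accuracy.

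## Introduction

In the *distributed constraint optimization problem* (DCOP), agents on a network choose values so as to make a sum of pairwise costs small. Many incomplete algorithms treat an instance as a game in which each agent pays for its incident edges, and search for an equilibrium. They include algorithms based on local search (Maheswaran, Pearce, and Tambe 2004), multiplicative weights (Hatano and Yoshida 2015), and regret matching (Zilberstein et al. 2026). In particular, Hatano and Yoshida showed that their method DMW-Game reaches an $\epsilon$-approximate *coarse correlated equilibrium* ($\epsilon$-CCE) in $O(\epsilon^{-2}\log d)$ rounds, for normalized costs and domains of size $d$. The guarantee holds for every agent, and the bound does not involve the number $n$ of agents.

Their proof never uses the fact that the two endpoints of an edge pay the same cost. In this paper, we ask how many rounds this fact can save.

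Later work has improved the dependence on $\epsilon$ to $1/\epsilon$. Optimistic and clairvoyant multiplicative weights achieve it up to logarithmic factors (Daskalakis, Fishelson, and Golowich 2021; Piliouras, Sim, and Skoulakis 2022). Constant regret bounds remove these factors in potential games (Anagnostides et al. 2022) and in general games (Liu, Farina, and Ozdaglar 2026; Abbadi, Laraki, and Mertikopoulos 2026). Faster convergence is known once play approaches a strict equilibrium (Héliou, Cohen, and Mertikopoulos 2017), with constants that depend on the instance. In distributed computing, Hirvonen et al. (2021) studied the locality of Nash equilibria. For bounded degrees, domains, and integer costs, the algorithm of Balliu et al. (2025) finds a pure Nash equilibrium in $O(\log^6 n)$ rounds with high probability. We know of no earlier bound that is both independent of $n$ and $o(1/\epsilon)$.

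We present a method, called DMW-Menu, that reaches an $\epsilon$-CCE in $O(\log(1/\epsilon))$ rounds in this bounded setting. The hidden constant is polynomial in the degree, the domain size, and the largest cost. Each agent draws a value by multiplicative weights and puts it on a *menu*, together with every value that has almost always been a best response. The agents then solve the DCOP restricted to the menus exactly. We show that a small amount of exploration forces this restricted problem to split into pieces of constant size.

We complement the method with three lower bounds. First, $\Omega(\log(1/\epsilon))$ rounds are necessary on binary trees. Second, no bound independent of $n$ is possible for approximate Nash equilibria. Third, $\Omega(1/\epsilon)$ rounds are necessary if the endpoints of an edge pay opposite costs. Hence common interest saves an exponential factor.

## Preliminaries

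We write $[n]=\{1,\dots,n\}$. For an assignment $\boldsymbol{x}$, we write $(a,\boldsymbol{x}_{-i})$ for the result of replacing $x_i$ by $a$.

### DCOP as a Game

An instance consists of a simple graph $([n],E)$, a finite domain $D_i$ for each agent $i$, and a cost function $f_{i,j}:D_i\times D_j\to\{0,1,\dots,B\}$ for each edge. Degrees are at most $\Delta$ and domain sizes are at most $d$, where $\Delta,d\ge2$ and $B\ge1$. The total cost is $f(\boldsymbol{x})=\sum_{(i,j)\in E}f_{i,j}(x_i,x_j)$. The cost $f_i(\boldsymbol{x})$ of agent $i$ is the sum of the terms that involve $i$. We do not normalize costs, and we put $K=\Delta B$.

The *gap* of a value $a\in D_i$ at $\boldsymbol{x}$ is

$$g_{i,a}(\boldsymbol{x})=f_i(a,\boldsymbol{x}_{-i})-\min_{b\in D_i}f_i(b,\boldsymbol{x}_{-i})\in\{0,1,\dots,K\}.$$

The gap of the agent is $g_i(\boldsymbol{x})=g_{i,x_i}(\boldsymbol{x})$. Since both endpoints of an edge pay the same cost, we have

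$$g_{i,a}(\boldsymbol{x})-g_i(\boldsymbol{x})=f(a,\boldsymbol{x}_{-i})-f(\boldsymbol{x}).\tag{1}$$

For a distribution over assignments, the *regret* of $i$ against $a$ is

$$\mathbf{E}[f_i(\boldsymbol{x})-f_i(a,\boldsymbol{x}_{-i})]=\mathbf{E}[g_i(\boldsymbol{x})]-\mathbf{E}[g_{i,a}(\boldsymbol{x})].$$

The distribution is an *$\epsilon$-CCE* if every regret is at most $\epsilon$. An *$\epsilon$-Nash equilibrium* is an $\epsilon$-CCE that is a product distribution.

### Communication Rounds

We use the LOCAL model (Linial 1992). Each agent initially knows its unique identifier, its incident cost functions, and the parameters $\Delta,d,B,\epsilon$. In each round, it exchanges messages with its neighbors. Message sizes and local computation are not restricted.

Agents may use private randomness and a shared random variable that is independent of the instance. A method *reaches* an $\epsilon$-CCE if the joint distribution of the output values is an $\epsilon$-CCE. For example, the equilibrium of DMW-Game is realized by sharing a uniformly random round number and sampling privately from the distributions of that round. Our method likewise shares only a random step number.

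## DMW-Menu: A Menu-Based Method

In this section, we prove our main result.

**Theorem 1.** *For every instance and every $\epsilon\in(0,1/2]$, DMW-Menu reaches an $\epsilon$-CCE in $C\log(1/\epsilon)$ rounds, where $C=O(B\Delta^9d^2\log d\cdot\log(B\Delta d))$.*

### The Difficulty with Ties

A natural attempt is to run DMW-Game and give later rounds exponentially larger weights. This fails on a single edge with domains $\{0,1\}$ and cost $x_1x_2$.

To see this, let $p_t$ be the probability of the value 1 in round $t$, which is the same for both agents, and let $u_t=(1-p_t)/p_t$. We have $u_1=1$. For any learning rate at most $1/2$, the update gives

$$u_{t+1}\le \frac{u_t}{1-p_t/2}\le u_t(1+p_t)\le u_t+1.$$

Hence $p_t\ge1/(t+1)$. The regret against 0 in round $t$ is $p_t^2$, so every weighted average of the first $T$ rounds has regret at least $1/(T+1)^2$.

Here the value 0 always has gap zero, so an agent can never recover what it loses against that value. Our method therefore makes an agent do at least as well as such values in every realized assignment. Against the other values, a guarantee of constant accuracy will suffice.

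### Sampling from Menus

We use the following parameters, none of which depends on $n$ or $\epsilon$:

$$\kappa=\frac1{8\Delta^2},\quad c=\frac{\kappa^2}{12d^2},\quad R=\Big\lceil\log_2\frac{8K}{c}\Big\rceil,\quad \eta=\frac{8\ln d}{\kappa c},\quad \rho=\frac{\kappa}{8\eta K}.$$

Note that $R\ge2$ and $\rho\le1/2$.

Each agent $i$ keeps a *score* $\ell_{i,a}\ge0$ for each $a\in D_i$, which will be a discounted average of the past gaps of $a$. The scores determine two sets,

$$A_i=\{a:\ell_{i,a}<c\},\qquad S_i=\{a:\ell_{i,a}\le\min_b\ell_{i,b}+c\}.$$

We call the values in $A_i$ *tight*. The set $A_i$ may be empty. Let $\boldsymbol{p}_i$ be the distribution supported on $S_i$ with $p_{i,a}$ proportional to $e^{-\eta\ell_{i,a}}$.

Let $H$ be the graph joining distinct agents at distance at most two. Its degrees are at most $\Delta^2$. Given a set of marked agents, a *cluster* is a connected component of the subgraph of $H$ that they induce.

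---

**Algorithm 1** Sample($\boldsymbol{\ell}$)

**Input:** Scores $\boldsymbol{\ell}$.
**Output:** A random assignment $\boldsymbol{x}$.

1. Each agent $i$ draws $z_i\sim\boldsymbol{p}_i$ and marks itself with probability $\kappa$. All these choices are independent.
2. A marked agent is *released* if its cluster has at most $R$ agents.
3. Set $M_i\leftarrow D_i$ if $i$ is released, and $M_i\leftarrow A_i\cup\{z_i\}$ otherwise. We call $M_i$ the *menu* of $i$.
4. Let $\boldsymbol{x}$ be the lexicographically first minimizer of $f$ over $M_1\times\dots\times M_n$.
5. For each cluster consisting of exactly two adjacent agents $i$ and $j$, independently redraw $(x_i,x_j)$ uniformly from the pairs that minimize $f$ with all other values fixed.

---

No edge joins two different clusters, so the changes in Line 5 do not affect one another. The agents involved are released. Hence the output always minimizes $f$ over the product of the menus.

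Line 4 is a global optimization, and we will show later that it can be carried out locally. We first prove two properties that hold for arbitrary scores. For the output $\boldsymbol{x}$ of Algorithm 1, let

$$\gamma_{i,a}=\mathbf{E}[g_{i,a}(\boldsymbol{x})],\qquad\gamma_i=\mathbf{E}[g_i(\boldsymbol{x})].$$

For an edge $(i,j)$, we say that the values $a,a'\in D_i$ and $b,b'\in D_j$ *interact* if

$$f_{i,j}(a,b)+f_{i,j}(a',b')\ne f_{i,j}(a,b')+f_{i,j}(a',b).$$

The first property is that interacting values cannot all have small expected gaps.

**Lemma 2.** *If $a,a'\in D_i$ and $b,b'\in D_j$ interact, then $\gamma_{i,a}+\gamma_{i,a'}+\gamma_{j,b}+\gamma_{j,b'}\ge9c$.*

*Proof.* The set $\{i,j\}$ is a cluster with probability at least $\kappa^2(1-2\Delta^2\kappa)=3\kappa^2/4$. Condition on an outcome of Line 1 for which this happens, and on the final values of all other agents. Let $h(u,v)$ be the total cost when $(x_i,x_j)=(u,v)$. The final pair is uniform over the minimizers of $h$. At a minimizer $(u,v)$, the gap of $a$ is $h(a,v)-\min h$, and similarly for $a'$, $b$, and $b'$.

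Suppose that all four gaps vanish at every minimizer. Take a minimizer $(u,v)$. Then $(a,v)$ and $(a',v)$ are minimizers. Applying the assumption at these two points, we find that $(a,b)$, $(a,b')$, $(a',b)$, and $(a',b')$ are all minimizers. However, $h(u,v)-f_{i,j}(u,v)$ is a function of $u$ plus a function of $v$. Hence the four values do not interact, a contradiction.

Thus one of the four gaps is positive, and therefore at least 1, at some minimizer. That minimizer is chosen with probability at least $1/d^2$. The expected sum is at least $3\kappa^2/(4d^2)=9c$. □

The second property compares an agent with its tight values and with an independent draw from $\boldsymbol{p}_i$.

**Lemma 3.** *For every agent $i$, the following hold.*

*(i) $\gamma_i\le\gamma_{i,a}$ for every $a\in A_i$.*

*(ii) $(1+\kappa)\gamma_i\le\sum_ap_{i,a}\gamma_{i,a}+\kappa c/8$.*

*Proof.* A tight value $a$ always belongs to $M_i$. Hence $f(a,\boldsymbol{x}_{-i})\ge f(\boldsymbol{x})$, and (i) follows from (1).

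For (ii), draw $z'\sim\boldsymbol{p}_i$ independently of everything else, and let $Y=f(z',\boldsymbol{x}_{-i})-f(\boldsymbol{x})$. By (1),

$$\mathbf{E}[Y]=\sum_ap_{i,a}\gamma_{i,a}-\gamma_i.\tag{2}$$

Let $\omega$ consist of the marks and the draws $z_j$ of all agents $j\ne i$. Together with the mark of $i$, it determines every menu $M_j$ with $j\ne i$. Fix $\omega$ and the mark of $i$, and for $a\in D_i$ define

$$V(a)=\min\{f(\boldsymbol{y}):y_i=a,\ y_j\in M_j\text{ for all }j\ne i\}.$$

We have $f(a,\boldsymbol{x}_{-i})\ge V(a)$ for every $a$. We also have $f(\boldsymbol{x})\le V(z_i)$, because $z_i\in M_i$. Thus $Y\ge V(z')-V(z_i)$. Since $z'$ and $z_i$ have the same conditional distribution,

$$\mathbf{E}[Y\mid\omega,\text{ the mark of }i]\ge0.\tag{3}$$

Call $\omega$ *good* if marking $i$ would put it in a cluster of at most $R$ agents. If $\omega$ is not good, then $H$ contains a tree with $R$ edges, rooted at $i$, whose other $R$ vertices are marked. There are at most $4^R$ rooted ordered trees with $R$ edges, and each has at most $\Delta^{2R}$ embeddings rooted at $i$. Hence

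$$\Pr[\omega\text{ is not good}]\le(4\Delta^2\kappa)^R=2^{-R}\le\frac{c}{8K}.\tag{4}$$

Now fix a good $\omega$. Removing the mark of $i$ splits its cluster into smaller ones and leaves the other clusters unchanged. Therefore the menus of the other agents, and hence $V$, do not depend on whether $i$ is marked. Let

$$V^*=\min_{a\in D_i}V(a),\qquad s=\sum_ap_{i,a}V(a)-V^*\ge0.$$

There are two cases.

- If $i$ is marked, then it is released, so $f(\boldsymbol{x})=V^*$ and $g_i(\boldsymbol{x})=0$. The conditional expectation of $Y$ is at least $s$.
- If $i$ is not marked, then $g_i(\boldsymbol{x})=f(\boldsymbol{x})-\min_af(a,\boldsymbol{x}_{-i})\le V(z_i)-V^*$. The conditional expectation of $g_i(\boldsymbol{x})$ is at most $s$, and that of $Y$ is non-negative by (3).

For good $\omega$, we conclude that $\mathbf{E}[Y\mid\omega]\ge\kappa s\ge\kappa\,\mathbf{E}[g_i(\boldsymbol{x})\mid\omega]$. For the remaining $\omega$, we use (3), (4), and $g_i\le K$. This gives $\mathbf{E}[Y]\ge\kappa(\gamma_i-c/8)$, and (ii) follows from (2). □

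Inequality (3) explains the role of common interest. The other agents react to the draw $z_i$, but they minimize the same function as $i$ does, so on average their reaction does not increase its regret against an independent draw.

### DMW-Menu

Algorithm 2 gives the whole method. It updates the scores with exact expectations, so the sequence of scores is deterministic.

---

**Algorithm 2** DMW-Menu

**Input:** A DCOP instance and an accuracy $\epsilon$.
**Output:** A random assignment $\boldsymbol{x}$.

1. Set $T\leftarrow\lceil\rho^{-1}\ln(1+1/\epsilon)\rceil$, and set $\ell^0_{i,a}\leftarrow1$ for all $i$ and $a$.
2. **for** $t=0$ to $T-1$, each agent $i$ does the following for each $a\in D_i$:
   - Compute $\gamma^t_{i,a}=\mathbf{E}[g_{i,a}(\boldsymbol{x})]$, where $\boldsymbol{x}\sim\text{Sample}(\boldsymbol{\ell}^t)$.
   - Set $\ell^{t+1}_{i,a}\leftarrow(1-\rho)\ell^t_{i,a}+\rho\gamma^t_{i,a}$.
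3. Draw a shared $\tau\in\{0,\dots,T-1\}$ with $\Pr[\tau=t]$ proportional to $(1-\rho)^{-t}$.
4. **return** Sample($\boldsymbol{\ell}^\tau$).

---

**Lemma 4.** *Algorithm 2 can be executed in $O(RT)$ rounds.*

*Proof.* For interacting values $a,a'\in D_i$ and $b,b'\in D_j$, and for every $t$, we have

$$\ell^t_{i,a}+\ell^t_{i,a'}+\ell^t_{j,b}+\ell^t_{j,b'}\ge9c.\tag{5}$$

Indeed, this holds for $t=0$, and by Lemma 2 the update preserves it.

Consider a run of Sample($\boldsymbol{\ell}^t$). Suppose that $i$ is not released and $|M_i|\ge2$. Then $A_i$ is non-empty, so every value in $M_i\subseteq A_i\cup S_i$ has score less than $2c$. Interaction requires $a\ne a'$ and $b\ne b'$. By (5), the menus of two adjacent unreleased agents $i$ and $j$ therefore contain no interacting values. For all $a\in M_i$ and $b\in M_j$, this gives

$$f_{i,j}(a,b)=f_{i,j}(a,z_j)+f_{i,j}(z_i,b)-f_{i,j}(z_i,z_j).\tag{6}$$

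Form a *block* from each released cluster together with all neighbors of its agents. These blocks are disjoint, because different clusters are at distance at least three. Let every remaining agent be a block by itself.

An edge with a released endpoint lies inside a block, and every other edge satisfies (6). Hence, on the product of the menus, $f$ is a sum of functions that each depend on one block. The set of minimizers is a product over the blocks, so Lines 4 and 5 of Algorithm 1 can be executed separately in each block.

A block has diameter at most $2R$. Whether an agent is released is determined by the marks within distance $2R$ of it. Consequently, the values of $i$ and its neighbors are determined by the identifiers, cost functions, scores, and random choices within distance $O(R)$ of $i$. After $O(R)$ rounds, agent $i$ can compute each $\gamma^t_{i,a}$ by enumerating these random choices. The final call to Algorithm 1 also takes $O(R)$ rounds. □

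### A Proof of Geometric Convergence

We now bound the regret. Fix an agent $i$ and omit it from the subscripts. Let $\gamma^t$ be its expected gap under Sample($\boldsymbol{\ell}^t$), and define its discounted gap by

$$\lambda^0=0,\qquad\lambda^{t+1}=(1-\rho)\lambda^t+\rho\gamma^t.$$

The next lemma combines Lemma 3 with the standard potential argument for multiplicative weights (Freund and Schapire 1997), in a discounted form (see Cesa-Bianchi and Lugosi 2006).

**Lemma 5.** *For all $0\le t\le T$ and $a\in D_i$, we have $(1+\kappa/2)\lambda^t\le\ell^t_a+\kappa c/4$.*

*Proof.* Let $\theta=\eta/(1-\rho)$, so that $\eta\le\theta\le2\eta$. Define

$$\Phi(\boldsymbol{\ell})=-\frac1\theta\ln\Big(\frac1{|D_i|}\sum_{a\in D_i}e^{-\theta\ell_a}\Big).$$

This function is concave and vanishes at zero, so $\Phi((1-\rho)\boldsymbol{\ell})\ge(1-\rho)\Phi(\boldsymbol{\ell})$. For every $a$, it also satisfies

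$$\Phi(\boldsymbol{\ell})\le\ell_a+\frac{\ln d}{\theta}\le\ell_a+\frac{\kappa c}8.\tag{7}$$

Let $\boldsymbol{q}$ be the distribution on all of $D_i$ with $q_a$ proportional to $e^{-\eta\ell^t_a}$. Its mass outside $S_i$ is at most $de^{-\eta c}=d^{1-8/\kappa}\le\kappa/8$. Hence $q_a\ge(1-\kappa/8)p^t_a$ for every $a$, where $\boldsymbol{p}^t$ is the distribution used in step $t$.

We use $-\ln u\ge1-u$, the bound $1-e^{-u}\ge u(1-u/2)$ for $u\ge0$, and $\theta\rho K/2\le\kappa/8$. They give

$$
\begin{aligned}
\Phi(\boldsymbol{\ell}^{t+1})-(1-\rho)\Phi(\boldsymbol{\ell}^t)
&\ge\Phi(\boldsymbol{\ell}^{t+1})-\Phi((1-\rho)\boldsymbol{\ell}^t)\\
&=-\frac1\theta\ln\sum_aq_ae^{-\theta\rho\gamma^t_a}\\
&\ge\rho\Big(1-\frac\kappa8\Big)\sum_aq_a\gamma^t_a\\
&\ge\rho\Big(1-\frac\kappa4\Big)\sum_ap^t_a\gamma^t_a\\
&\ge\rho\Big(\Big(1+\frac\kappa2\Big)\gamma^t-\frac{\kappa c}8\Big).
\end{aligned}
$$

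The last line follows from Lemma 3(ii) and $(1-\kappa/4)(1+\kappa)\ge1+\kappa/2$.

Since $\lambda^0=0$ and $\Phi(\boldsymbol{\ell}^0)=1$, induction yields $(1+\kappa/2)\lambda^t\le\Phi(\boldsymbol{\ell}^t)+\kappa c/8$. The claim follows from (7). □

Lemma 5 has a constant additive error. The factor $1+\kappa/2$ absorbs this error for values with large scores, and the menus remove it for values with small scores.

**Lemma 6.** *For all $0\le t\le T$ and $a\in D_i$, we have $\lambda^t\le\ell^t_a$.*

*Proof.* We use induction on $t$. The case $t=0$ is clear, so let $t\ge1$.

If $\ell^t_a\ge c/2$, then Lemma 5 gives $(1+\kappa/2)\lambda^t\le\ell^t_a+\kappa c/4\le(1+\kappa/2)\ell^t_a$.

Otherwise, $\ell^{t-1}_a\le\ell^t_a/(1-\rho)<c$, so $a$ was tight in step $t-1$. By Lemma 3(i) and the induction hypothesis,

$$\lambda^t=(1-\rho)\lambda^{t-1}+\rho\gamma^{t-1}\le(1-\rho)\ell^{t-1}_a+\rho\gamma^{t-1}_a=\ell^t_a.\qquad\square$$

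*Proof of Theorem 1.* Let $\beta=(1-\rho)^T$. By the choice of $T$, we have $\beta\le\epsilon/(1+\epsilon)$. Step $t$ is selected with probability $\rho(1-\rho)^{T-1-t}/(1-\beta)$. Unrolling the two recurrences and applying Lemma 6, the regret of $i$ against $a$ is

$$\sum_{t=0}^{T-1}\frac{\rho(1-\rho)^{T-1-t}}{1-\beta}(\gamma^t-\gamma^t_a)=\frac{\lambda^T-(\ell^T_a-\beta)}{1-\beta}\le\frac\beta{1-\beta}\le\epsilon.$$

The number of rounds follows from Lemma 4, since $R=O(\log(B\Delta d))$ and $1/\rho=768Kd^2\kappa^{-4}\ln d=O(B\Delta^9d^2\log d)$. □

**Corollary 7.** *Fix a degree bound and a finite set of non-negative real-valued binary cost functions. On instances built from these functions, an $\epsilon$-CCE can be reached in $O(\log(1/\epsilon))$ rounds.*

*Proof.* We used integrality only in Lemma 2, where a positive gap had to be at least 1. Here the gaps take finitely many values, so multiplying all costs by a constant restores this property. □

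When all domains have two values, the regret against one value equals the expected gain from switching to it whenever the other is recommended. In this case, the output is also an $\epsilon$-approximate correlated equilibrium.

## Lower Bounds

In this section, we show that Theorem 1 is optimal in $\epsilon$, and that it extends neither to Nash equilibria nor to general games on networks. We use the standard indistinguishability argument. If two instances on the same network agree on all cost functions incident to agents within distance $r$ of $i$, then after $r$ rounds the output of $i$ has the same distribution in both.

### Coarse Correlated Equilibria and Nash Equilibria

For $h\ge2$ and $b\in\{0,1\}$, we define an instance $\phi_{h,b}$ on the complete binary tree whose leaves have depth $h$. All domains are $\{0,1\}$. An edge between two internal agents costs 1 if their values differ, and 0 otherwise. An edge between an internal agent $i$ and a leaf costs 1 if $x_i\ne b$, and 0 otherwise. In $h-2$ rounds, the root cannot distinguish $\phi_{h,0}$ from $\phi_{h,1}$.

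**Theorem 8.** *The following hold for DCOP with $\Delta=3$, $d=2$, and $B=1$.*

*(i) Every method that reaches an $\epsilon$-CCE on all instances uses at least $\log_4(1/\epsilon)-2$ rounds.*

*(ii) Suppose that each agent outputs a distribution over its domain, and that their product is a $1/16$-Nash equilibrium with probability greater than $1/2$. Then $\Omega(\log n)$ rounds are necessary.*

*Proof.* In $\phi_{h,b}$, call an internal agent *wrong* if its value differs from $b$. Leaves are never wrong. Let $\delta_i$ be the probability that $i$ is wrong, and let $k_i(\boldsymbol{x})$ be the number of its wrong children. For an internal agent $i$, we have

$$f_i(1-b,\boldsymbol{x}_{-i})-f_i(b,\boldsymbol{x}_{-i})\ge1-2k_i(\boldsymbol{x}),\tag{8}$$

because the children contribute $2-2k_i(\boldsymbol{x})$ and the parent, if any, contributes at least $-1$. Let $j$ and $j'$ be the children of $i$.

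(i) By (8), the regret of $i$ against $b$ is at least $\delta_i-2(\delta_j+\delta_{j'})$. In an $\epsilon$-CCE, we thus have $\delta_i\le\epsilon+2(\delta_j+\delta_{j'})$. By induction, the root is wrong with probability at most $\epsilon(4^h-1)/3$. Given a method with $r$ rounds, take $h=r+2$. For one choice of $b$, the root is wrong with probability at least $1/2$. Hence $4^{r+2}\ge1/\epsilon$.

(ii) For a product distribution, (8) shows that the regret is at least $\delta_i(1-2\delta_j-2\delta_{j'})$. If $\delta_j,\delta_{j'}\le1/8$ and the regret is at most $1/16$, then $\delta_i\le1/8$. By induction, the root gives probability at least $7/8$ to $b$ in every $1/16$-Nash equilibrium. In $h-2$ rounds, it cannot achieve this with probability greater than $1/2$ for both choices of $b$. The claim follows because $n=2^{h+1}-1$. □

In particular, for fixed $\Delta\ge3$, $d$, and $B$, reaching a $1/n$-CCE takes $\Theta(\log n)$ rounds. For the lower bound, we pad the tree to $n$ agents using edges of zero cost.

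### Zero-Sum Games

We now let the two endpoints of each edge pay opposite costs, and define regrets and equilibria as before. The next proof uses a chain of the kind familiar from lower bounds for bilinear saddle-point problems (Ouyang and Xu 2021). It sums the regrets of all agents, as in (Cai et al. 2016).

**Theorem 9.** *For pairwise zero-sum games on paths, with two values per agent and edge costs in $\{-1,0,1\}$, reaching an $\epsilon$-CCE requires at least $1/(2\epsilon)-3$ rounds.*

*Proof.* Fix $b\in\{0,1\}$ and take the path $u_0,v_1,u_1,\dots,v_m,u_m$. For $k\ge1$, agent $u_k$ chooses $x_k\in\{0,1\}$ and agent $v_k$ chooses $y_k\in\{-1,1\}$. The choice of $u_0$ is ignored, and we put $x_0=b$. Agent $u_k$ pays $y_kx_k$ to $v_k$, and $v_k$ pays $y_kx_{k-1}$ to $u_{k-1}$. The net payment from the $u$-agents to the $v$-agents is

$$P=\sum_{k=1}^my_k(x_k-x_{k-1}).$$

No two $u$-agents are adjacent, and $P=0$ when every $x_k$ equals $b$. Hence the regrets of $u_1,\dots,u_m$ against $b$ sum to $\mathbf{E}[P]$. Similarly, the regrets of $v_1,\dots,v_m$ against $1-2b$ sum to

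$$(1-2b)\mathbf{E}[x_m-b]-\mathbf{E}[P]=\Pr[x_m\ne b]-\mathbf{E}[P].$$

Thus every $\epsilon$-CCE satisfies $\Pr[x_m\ne b]\le2m\epsilon$.

Only the first edge depends on $b$, and $v_1$ is at distance $2m-1$ from $u_m$. Given a method with $r$ rounds, take $m=\lceil r/2\rceil+1$. Then the distribution of $x_m$ does not depend on $b$, so $1/2\le2m\epsilon\le(r+3)\epsilon$. □

## Conclusions

We showed that reaching an $\epsilon$-CCE of DCOP takes $\Theta(\log(1/\epsilon))$ rounds in the worst case, for any fixed bounds $\Delta\ge3$, $d\ge2$, and $B\ge1$. This is exponentially fewer than the known guarantees for no-regret dynamics, and exponentially fewer than any method can achieve for zero-sum games.

The result concerns communication rounds only. The constant in Theorem 1 and the amount of local computation are large, and we make no claim about the total cost of the equilibrium. The agents also exchange their cost functions, which is natural in DCOP but is not allowed in uncoupled learning. It remains open whether $\mathrm{polylog}(1/\epsilon)$ rounds suffice uniformly over all real costs in $[0,1]$, and whether they suffice for cost functions of three or more variables.
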